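# No computable bound on the number of derivatives in output-input stability, even for relative degree one

Claude

*Autonomous unpublished manuscript*

## Abstract

Output-input stability bounds the state and the input of a system in terms of its output and some finite number $N$ of output derivatives. We ask how large $N$ must be for single-input, single-output polynomial systems in global normal form with relative degree one. For each integer polynomial $P$ we construct such a system whose least admissible $N$ is the supremum of 1 and the first coordinates of the integer zeros of $P$. Consequently, no computable function of the coefficients bounds $N$, even among output-input stable systems of a certain fixed dimension and bounded degree. If the degree may grow, every positive integer occurs as the least $N$ in dimension three. It follows that the hierarchy of input-to-state stability with respect to input derivatives is strict at every level, and that the standard Lyapunov condition for weak uniform 0-detectability is not necessary.

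## 1 Introduction

To recover the input of a system from its output, one has to differentiate the output. For a minimum-phase linear system, the derivatives needed for this purpose also suffice to bound the state, up to a decaying transient. Liberzon, Morse, and Sontag [8] took a bound of this kind as the definition of *output-input stability* for nonlinear systems. Their definition allows any finite number $N$ of output derivatives.

Liberzon [6] characterized this property for affine systems on which Hirschorn's structure algorithm [5] satisfies two global assumptions. Such a system is output-input stable exactly when the algorithm terminates, at a step $k^*$, and the system is weakly uniformly 0-detectable of some order $\hat k$. One can then take $N=\max\{\hat k,k^*\}$. The algorithm produces $k^*$, but the theorem gives no information on $\hat k$. Later results on stabilization [7] and tracking [9] also take a finite detectability order as given. In [9, Corollary 2], for example, it enters the number of derivatives of the reference signal that must be bounded. One would like to replace $\hat k$ by $k^*$, by a function of the dimension, or at least by some quantity that can be computed from the equations.

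The closest earlier work is that of Angeli, Sontag, and Wang [3]. They introduced input-to-state stability (ISS) with respect to an input and its first $k$ derivatives, called $D^k$ISS, and showed by an example that allowing derivatives gives a weaker property than ISS. We know of no earlier construction that separates all the levels of this hierarchy.

In this paper we show that none of the above replacements for $\hat k$ is possible, even for polynomial systems with $k^*=1$. The construction uses two classical ideas: interpolation between derivatives [1], and the encoding of Diophantine equations in differential equations, as in the work of Adler [2] and of Denef and Lipshitz [4]. What we add is a mechanism that converts an exponential growth rate into a number of derivatives, and a way to make that rate depend on a Diophantine equation using a single input. Section 2 contains definitions and the interpolation inequality, Section 3 develops the mechanism, Section 4 proves the main result, and Section 5 treats low dimensions, $D^k$ISS, and Lyapunov functions.

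## 2 Background and preliminary results

Let
$$\dot x=f(x)+G(x)u,\qquad y=h(x)$$
be a smooth system with state $x\in\mathbb R^n$. We write $\mathbf y^N:=(y,\dot y,\dots,y^{(N)})$, use $|\cdot|$ for the Euclidean norm, and use $\|\cdot\|_{[0,t]}$ for the supremum norm on $[0,t]$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. Following [8], the system is *output-input stable* if, for some positive integer $N$, some $\beta\in\mathcal{KL}$, and some $\gamma\in\mathcal K_\infty$, all solutions with inputs of class $\mathcal C^{N-1}$ satisfy
$$|(x(t),u(t))|\le\beta(|x(0)|,t)+\gamma(\|\mathbf y^N\|_{[0,t]})\tag{1}$$
as long as they exist. If (1) holds for $N$, it holds for all larger integers. We call the least such $N$ the *order* of the system, and set the order to $\infty$ if there is none. The estimate for the state alone,
$$|x(t)|\le\beta(|x(0)|,t)+\gamma(\|\mathbf y^N\|_{[0,t]}),\tag{2}$$
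defines *weak uniform 0-detectability of order $N$*.

All our systems have a scalar input and output and take the form
$$\dot y=u,\qquad \dot\eta=q(\eta,y),\qquad x=(y,\eta),\tag{3}$$
with $q(0,0)=0$. This is the global normal form with relative degree one. Assumptions 1 and 2 of [6] hold trivially, and the structure algorithm gives $k^*=1$. Since $u=\dot y$, the properties (1) and (2) are equivalent for each $N\ge1$.

We will verify (2) one component at a time, with the help of the following observation. Let $z$ be a component of the state. Suppose that for each $S>0$ there is a number $C(S)$ such that
$$|z(t)|\le C(S)\,|z(0)|\,(3/4)^t\quad\text{whenever } |x(0)|\le S\text{ and }\|\mathbf y^N\|_{[0,t]}\le S.\tag{4}$$
The best such constant is nondecreasing in $S$, so we may take $C$ positive, continuous, and increasing on $[0,\infty)$. Choosing $S=\max\{|x(0)|,\|\mathbf y^N\|_{[0,t]}\}$ shows that $z$ obeys an estimate of the form (2), with $\beta(r,t)=rC(r)(3/4)^t$ and $\gamma(r)=rC(r)$.

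We also need a standard interpolation inequality (cf. [1]), which we prove in the form used below.

**Lemma 1** *For each integer $K\ge2$ and each $\Lambda>0$ there is a $C>0$ with the following property. If $I$ is a closed interval of length 1 and $w\in\mathcal C^K(I)$ satisfies $|\dot w|\le R$ and $|w^{(K)}|\le R$, then*
$$\Lambda\mu^2\int_I\dot w^2\le\int_I w^2+C\mu^{2K}R^2\qquad\forall\,\mu\ge0.$$

PROOF. Let $J\subset I$ be an interval of length $\ell$, and let $p$ be the Taylor polynomial of $w$ of degree $K-1$ at its left endpoint. On $J$ we have $|w-p|\le R\ell^K$ and $|\dot w-\dot p|\le R\ell^{K-1}$. Rescaling and equivalence of norms in finite dimension give $\ell^2\int_J\dot p^2\le C_0\int_Jp^2$, where $C_0$ depends only on $K$. With $C_1:=4C_0+2$ we obtain
$$\ell^2\int_J\dot w^2\le C_1\Big(\int_Jw^2+R^2\ell^{2K+1}\Big).$$
Put $\ell_0:=\mu\sqrt{\Lambda C_1}$. If $0<\ell_0\le1$, divide $I$ into equal intervals of length $\ell\in[\ell_0,2\ell_0]$ and add the corresponding inequalities. This gives
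$$\Lambda\mu^2\int_I\dot w^2\le\int_Iw^2+(2\ell_0)^{2K}R^2.$$
The same inequality holds if $\ell_0=0$ or $\ell_0>1$, because its left-hand side is at most $\ell_0^2R^2$. Take $C=(4\Lambda C_1)^K$. □

## 3 Growth rates and output derivatives

Our constructions are built from the polynomial
$$F(\alpha,Y,E):=\alpha-1-(E^2-\alpha)^2-Y^2.$$
Since $\alpha^2-\alpha+1\ge3/4$, it satisfies
$$F(\alpha,Y,E)\le\alpha-1-Y^2,\qquad F(\alpha,Y,E)\le-\tfrac34+2\alpha E^2-Y^2.\tag{5}$$

To see its purpose, consider the equation $\dot z=zF(\alpha,zw,z\varepsilon\dot w)$ with $\varepsilon=e^{-t}$. A signal $w$ makes $z$ grow if it oscillates with amplitude about $1/z$ on the time scale $\varepsilon$. The $K$th derivative of such a signal has size about $1/(z\varepsilon^K)$, so it stays bounded only if $z$ grows at least as fast as $e^{Kt}$. The growth rate of $z$ is at most $\alpha-1$, which suggests a threshold at $K=\alpha-1$. The next two lemmas establish stability on one side of this threshold.

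**Lemma 2** *Let $k\ge1$ and $K\ge2$ be integers, and let $A>0$. There is an $L>0$ with the following property. Let $w$ be as in Lemma 1 on $I=[j,j+1]$, let $\mu\ge0$, and let $\dot z=\Theta(t)z$ on $I$, where $\Theta$ is continuous and*
$$\Theta\le-\tfrac34+z^{2k}\big(2A\mu^2\dot w^2-w^2\big).$$
*If $LR\mu^K|z(j)|^k\le1$, then $|z(j+1)|\le\frac34|z(j)|$.*

PROOF. We may assume that $j=0$ and $z(0)\ne0$. Then $z$ does not vanish on $I$, and $W(t):=e^{-3kt/2}z(t)^{-2k}$ satisfies
$$\dot W=-2kW\big(\Theta+\tfrac34\big)\ge2ke^{-3kt/2}\big(w^2-2A\mu^2\dot w^2\big)\ge2ke^{-3k/2}\big(w^2-\Lambda\mu^2\dot w^2\big),$$
where $\Lambda:=2Ae^{3k/2}$. Lemma 1 gives $W(1)\ge W(0)-2kC\mu^{2K}R^2$. With $L:=2\sqrt{kC}$, the hypothesis implies $W(1)\ge W(0)/2$. Hence
$$|z(1)|\le2^{1/(2k)}e^{-3/4}|z(0)|\le\tfrac34|z(0)|.\qquad\square$$

**Lemma 3** *Let $K\ge2$ be an integer, and let $g<K$ and $R>0$. There is a $C>0$ with the following property. Suppose that on an interval $[0,t]$ the function $w$ is of class $\mathcal C^K$, the functions $\alpha,\varepsilon,\Theta$ are continuous, and*
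$$\dot z=\Theta z,\qquad\Theta\le F(\alpha,zw,z\varepsilon\dot w).$$
*Suppose also that $|\alpha|,|\dot w|,|w^{(K)}|\le R$ on $[0,t]$, and that $|\varepsilon(\tau)|\le Re^{-\tau}$ and $|z(\tau)|\le Re^{g\tau}$ for $\tau\in[0,t]$. Then $|z(t)|\le C|z(0)|(3/4)^t$.*

PROOF. By (5), the inequality for $\Theta$ in Lemma 2 holds on each $[j,j+1]\subset[0,t]$, with $k=1$, $A=R$, and $\mu=Re^{-j}$. Moreover,
$$LR\mu^K|z(j)|\le LR^{K+2}e^{(g-K)j}.$$
The right-hand side is at most 1 for all integers $j\ge j_0$, where the integer $j_0\ge0$ depends only on $K,g,R$. On each of the corresponding unit intervals, $|z|$ is multiplied by at most $3/4$. The rest of $[0,t]$ has length at most $j_0+1$, and $\Theta\le R$ there by (5). Thus $C=(4e^R/3)^{j_0+1}$ works. □

For the other side of the threshold we need a suitable waveform. Let $\alpha>0$ and $g<\alpha-1$. We claim that there is a smooth 1-periodic function $\psi$ such that
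$$H(\theta):=F(\alpha,\psi(\theta),\psi'(\theta))\quad\text{has mean value}\quad\bar H>g.\tag{6}$$
Indeed, mollifying a 1-periodic triangular wave with slopes $\pm\sqrt\alpha$ gives a smooth $\psi_0$ for which $\int_0^1((\psi_0')^2-\alpha)^2$ is as small as desired. Passing to $\psi(\theta):=\psi_0(l\theta)/l$, with $l$ a large integer, preserves this integral and makes $\int_0^1\psi^2$ small. Thus $\bar H$ can be made arbitrarily close to $\alpha-1$. We put
$$\Gamma(\theta):=\int_0^\theta(H-\bar H).$$
This function is periodic, hence bounded.

**Lemma 4** *Let $g$ be a positive integer, and let $\alpha>g+1$ and $\kappa\in\mathbb R$. There exist smooth functions $w,\varepsilon,z$ on $[0,\infty)$ such that*
$$\dot\varepsilon=-\varepsilon,\qquad\dot z=zF(\alpha+\kappa w,\,zw,\,z\varepsilon\dot w),$$
*$|w|\le1/2$, the derivatives $\dot w,\dots,w^{(g)}$ are bounded, and $z(t)\to\infty$ as $t\to\infty$.*

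PROOF. Take $\psi$ as in (6). For a large number $Z$, define
$$\theta(t):=Ze^t,\qquad\varepsilon:=1/\theta,\qquad w(t):=Z^{-1}e^{-gt}\psi(\theta(t)).$$
Then $|w|\le1/2$ if $Z$ is large. For fixed $Z$ we have $w^{(i)}=O(e^{(i-g)t})$, which is bounded for $i\le g$. The substitution $z=Ze^{gt+\rho}$ turns the equation for $z$ into
$$\dot\rho=\Phi(t,\rho):=F\Big(\alpha+\kappa w,\ e^\rho\psi(\theta),\ e^\rho\big(\psi'(\theta)-g\psi(\theta)/\theta\big)\Big)-g.$$
Let $\rho_*:=\Gamma(\theta)/\theta$. Uniformly in $t\ge0$, we have $\rho_*=O(1/Z)$ and
$$\dot\rho_*=H(\theta)-\bar H+O(1/Z),\qquad\Phi(t,\rho_*)=H(\theta)-g+O(1/Z).$$
Since $\bar H>g$, it follows that $\dot\rho_*<\Phi(t,\rho_*)$ for all $t\ge0$ when $Z$ is large. By comparison, the solution with $\rho(0)=\rho_*(0)$ satisfies $\rho\ge\rho_*$. It exists for all $t\ge0$ because $\Phi$ is bounded above. Therefore $z\ge Ze^{gt+\rho_*}\to\infty$. □

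These lemmas already show that the order cannot be bounded in terms of the dimension and the degree.

EXAMPLE 1. For a positive integer $\lambda$, consider the system
$$\begin{aligned}\dot y&=u\\ \dot w&=y-w\\ \dot\varepsilon&=-\varepsilon\\ \dot z&=zF\big(\lambda+\tfrac32,\ zw,\ z\varepsilon(y-w)\big).\end{aligned}$$
It has dimension 4 and degree 13. We claim that its order is $\lambda$.

The components $y,w,\varepsilon$ clearly obey estimates of the form (2). Suppose that $|x(0)|\le S$ and $\|\mathbf y^\lambda\|_{[0,t]}\le S$. The identities $w^{(i+1)}=y^{(i)}-w^{(i)}$ bound the derivatives of $w$ up to order $\lambda+1$ in terms of $S$, and (5) gives $|z(\tau)|\le Se^{(\lambda+1/2)\tau}$. Lemma 3 with $K=\lambda+1$ yields (4), so the order is at most $\lambda$.

Conversely, apply Lemma 4 with $g=\lambda$, $\alpha=\lambda+3/2$, and $\kappa=0$, and set $y:=w+\dot w$ and $u:=\dot y$. This gives an unbounded solution along which $\mathbf y^{\lambda-1}$ is bounded. Hence (2) fails for $N=\lambda-1$. □

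## 4 Main result

In Example 1 the order can still be read off from a coefficient. We now replace that coefficient by a state variable, and permit sustained growth of $z$ only when this variable is close to the first coordinate of a solution of a Diophantine equation.

**Theorem 1** *From any polynomial $P\in\mathbb Z[a_1,\dots,a_d]$ one can effectively construct a polynomial system of the form (3), with rational coefficients and state dimension $4d+6$, whose order equals*
$$\nu(P):=\sup\Big(\{1\}\cup\{a_1:\ a\in\mathbb Z^d,\ P(a)=0\}\Big).$$
*In particular, this system is output-input stable if and only if $\nu(P)<\infty$.*

We first encode the integer zeros of $P$ as bounded orbits. Let
$$\xi=(a_1,\dots,a_d,\ b_1,\dots,b_d,\ c_0,\dots,c_d,\ s_0,\dots,s_d)\in\mathbb R^{4d+2},$$
and put $a_0:=1$. Let $\dot\xi=X(\xi)$ be the following system of degree 5:
$$\begin{aligned}\dot a_i&=0,&\dot b_i&=b_i^2(a_is_i-a_i^2s_0),&&1\le i\le d,\\ \dot c_i&=-a_is_i,&\dot s_i&=a_ic_i,&&0\le i\le d.\end{aligned}$$
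Define $B_i:=c_i+a_i^2(1-c_0)$ for $1\le i\le d$, and
$$Q(\xi):=P(a)^2+(c_0^2+s_0^2-1)^2+\sum_{i=1}^d(b_iB_i-1)^2.$$

**Lemma 5** *If a solution of $\dot\xi=X(\xi)$ is bounded on $[0,\infty)$ and satisfies $Q(\xi)\equiv0$, then its component $a$ is an integer zero of $P$. Conversely, every integer zero of $P$ arises in this way from a periodic solution.*

PROOF. Consider a bounded solution with $Q\equiv0$. Then $P(a)=0$. Since $b_iB_i\equiv1$, each $B_i$ has constant sign and is bounded away from zero. Since $c_0^2+s_0^2\equiv1$, there is a $t_0\ge0$ such that $c_0=1$ at the times $t_j:=t_0+2\pi j$, $j\ge0$. At these times
$$B_i(t_j)=c_i(t_j)=r_i\cos(\varphi_i+2\pi a_ij)$$
for some constants $r_i,\varphi_i$. If $a_i$ were not an integer, the partial sums of this sequence would be bounded. This is impossible for a sequence of constant sign that is bounded away from zero.

Now let $a$ be an integer zero of $P$, and take $c_i=\cos a_it$ and $s_i=\sin a_it$. Since $a_i$ is an integer, $|\sin(a_it/2)|\le|a_i||\sin(t/2)|$. This gives $1-c_i\le a_i^2(1-c_0)$, that is, $B_i\ge1$. Because $\dot B_i=-a_is_i+a_i^2s_0$, the functions $b_i:=1/B_i$ complete the desired periodic solution. □

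The vector field $X$ has solutions that escape in finite time, so it cannot be used directly as part of the internal dynamics. We homogenize it and add a radial damping term, which the output can cancel along bounded orbits.

Introduce one more variable $\sigma$, write $\zeta:=(\sigma,\xi)$, and define the homogeneous polynomials
$$\widetilde X(\zeta):=\sigma^5X(\xi/\sigma),\qquad\widetilde Q(\zeta):=\sigma^{\deg Q}\,Q(\xi/\sigma).$$
Since $Q$ is a sum of squares, its degree is even and $\widetilde Q\ge0$. Let $D$ be the sum of the absolute values of all coefficients of $\widetilde X$, so that $|\widetilde X(\zeta)|\le D|\zeta|^5$. We abbreviate
$$\omega:=y-1-D^2-|\zeta|^8$$
and denote the first coordinate of $\xi$ by $\xi_1$. The system of Theorem 1 is
$$\begin{aligned}\dot y&=u\\ \dot\sigma&=\omega\sigma\\ \dot\xi&=\omega\xi+\widetilde X(\zeta)\\ \dot\varepsilon&=-\varepsilon\\ \dot z&=\Theta z,\qquad\Theta:=F\big(\xi_1+\tfrac32,\ z(\sigma-1),\ z\varepsilon\omega\sigma\big)-z^2\widetilde Q(\zeta).\end{aligned}\tag{7}$$
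The signal $w$ of Section 3 is now $\sigma-1$, with $\dot w=\omega\sigma$. Wherever $\sigma\ne0$, we have
$$\frac{d}{dt}(\xi/\sigma)=\sigma^4X(\xi/\sigma).\tag{8}$$

PROOF OF THEOREM 1. Write $\nu:=\nu(P)$. We first show that the order of (7) is at least $\nu$. Let $a$ be an integer zero of $P$ with $a_1\ge2$, and let $\bar\xi$ be the corresponding periodic solution from Lemma 5. Take $w,\varepsilon,z$ from Lemma 4 with $g=\kappa=a_1$ and $\alpha=a_1+3/2$. Define
$$\sigma:=1+w,\qquad\xi(t):=\sigma(t)\,\bar\xi\Big(\int_0^t\sigma^4\Big),\qquad y:=\frac{\dot\sigma}{\sigma}+1+D^2+|\zeta|^8,\qquad u:=\dot y.$$
Then $\omega=\dot\sigma/\sigma$, and the equations for $\sigma$ and $\xi$ in (7) hold. We also have $\widetilde Q(\zeta)\equiv0$ and $\xi_1+3/2=\alpha+\kappa w$, so the equation for $z$ holds as well.

All derivatives of $\bar\xi$ are bounded, $1/2\le\sigma\le3/2$, and the derivatives of $\sigma$ up to order $a_1$ are bounded. Therefore $\mathbf y^{a_1-1}$ is bounded, while $z\to\infty$. Thus (2) fails for $N=a_1-1$, and the order is at least $a_1$. Taking the supremum gives the lower bound, also when $\nu=\infty$.

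We now assume that $\nu<\infty$ and prove (2) with $N=\nu$. Since $D|\zeta|^4\le(D^2+|\zeta|^8)/2$, we have
$$\frac12\frac{d}{dt}|\zeta|^2\le(\omega+D|\zeta|^4)|\zeta|^2\le\Big(y-1-\frac12|\zeta|^8\Big)|\zeta|^2,$$
and hence
$$|\zeta(t)|\le\max\Big\{|\zeta(0)|e^{-t},\ \big(2\|y\|_{[0,t]}\big)^{1/8}\Big\}.\tag{9}$$
Put $\Delta(\zeta):=(\sigma-1)^2+\widetilde Q(\zeta)\ge0$. By (5),
$$\Theta\le\xi_1+\tfrac12-z^2\Delta(\zeta).\tag{10}$$
In particular, all solutions exist for all $t\ge0$. The components $y,\zeta,\varepsilon$ obey estimates of the form (2), so it remains to prove (4) for $z$.

Fix $S>0$, and consider the solutions and times $t$ for which $|x(0)|\le S$ and $\|\mathbf y^\nu\|_{[0,t]}\le S$. All constants below depend only on $S$ and $P$. The derivative $\sigma^{(\nu+1)}$ is a polynomial in $\zeta$ and $\mathbf y^\nu$. By (9), there is therefore an $R\ge S$ such that
$$|\zeta|+\tfrac32\le R,\qquad|\dot\zeta|\le R,\qquad|\sigma^{(\nu+1)}|\le R\qquad\text{on }[0,t].$$
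We claim that there exist $T,\delta>0$ such that, for each of these solutions and each closed interval $J\subset[0,t]$ of length $T$,
$$\int_J\Delta(\zeta)\le\delta\quad\Longrightarrow\quad\xi_1<\nu+\tfrac14\ \text{ on }J.\tag{11}$$

To choose $T$, let $\Omega_T$ be the set of initial points of those solutions of $\dot\xi=X(\xi)$ on $[0,T]$ that satisfy $|\xi|\le R$, $Q(\xi)\equiv0$, and $\xi_1\ge\nu+1/4$. These sets are compact and decrease as $T$ increases. By Lemma 5, a point common to all of them would give an integer zero of $P$ with $a_1>\nu$. Hence $\Omega_T$ is empty for some $T$, which we fix.

Suppose that (11) fails for every $\delta>0$. After shifting time, we obtain a sequence of functions $\zeta$ on $[0,T]$ for which $\int_0^T\Delta(\zeta)\to0$ and $\max\xi_1\ge\nu+1/4$. These functions and their derivatives are bounded by $R$, so a subsequence converges uniformly. The limit satisfies $\Delta\equiv0$, which means that $\sigma\equiv1$ and $Q(\xi)\equiv0$. Passing to the limit in the integral form of (8) gives $\dot\xi=X(\xi)$. The first coordinate of the limit is then constant and at least $\nu+1/4$. Its initial point lies in $\Omega_T$, a contradiction. This proves (11).

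Put $g:=\nu+3/4$ and $M:=\sqrt{RT/\delta}$. For each interval $J=[iT,(i+1)T]\subset[0,t]$, the inequality (10) leaves three possibilities.

1. If $\int_J\Delta\le\delta$, then $\Theta\le g$ on $J$ by (11).
2. If $\int_J\Delta>\delta$ and $|z|\ge M$ on $J$, then $\int_J\Theta\le RT-M^2\delta=0$.
3. If $|z|<M$ somewhere in $J$, then $|z((i+1)T)|\le Me^{RT}$, because $\Theta\le R$.

In all cases
$$|z((i+1)T)|\le\max\{e^{gT}|z(iT)|,\ Me^{RT}\}.$$
Induction on $i$, together with $\Theta\le R$, gives
$$|z(\tau)|\le e^{RT}\max\{S,Me^{RT}\}\,e^{g\tau}\qquad\forall\,\tau\in[0,t].$$
After enlarging $R$, we can apply Lemma 3 with $K=\nu+1>g$, $w=\sigma-1$, and $\alpha=\xi_1+3/2$. This yields (4). □

**Corollary 1** *There is a computable sequence of polynomial systems $\Sigma_0,\Sigma_1,\dots$ of the form (3), with rational coefficients, a common dimension, and bounded degree, such that every $\Sigma_e$ is output-input stable but no computable function of $e$ bounds the order of $\Sigma_e$ for all $e$.*

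PROOF. The Davis–Putnam–Robinson–Matiyasevich theorem [10] states that every recursively enumerable set of tuples of nonnegative integers is a projection of the set of nonnegative integer zeros of a polynomial with integer coefficients. Apply it to the set of pairs $(e,a_1)$ such that the $e$th Turing machine, started on an empty tape, halts after exactly $a_1$ steps. Expressing nonnegativity by sums of four squares, we obtain a polynomial $U(e,a_1,\dots,a_d)$ with the following property: for $e\ge0$ and $a_1\in\mathbb Z$, the equation $U=0$ is solvable in integers $a_2,\dots,a_d$ if and only if $(e,a_1)$ is such a pair.

Let $\Sigma_e$ be the system (7) for $P=U(e,\cdot)$. By Theorem 1, its order is $\max\{1,T_e\}$ if the $e$th machine halts after $T_e$ steps, and is 1 if that machine never halts. The order is thus always finite, and a computable upper bound on it would decide the halting problem. □

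The dimension in Corollary 1 depends on the number of unknowns in $U$, and we have not tried to minimize it.

## 5 Some extensions

Example 1 attains every order with four states. If the degree may grow, three states suffice, and the estimate at the critical order has exponential decay and a linear gain.

**Theorem 2** *For each positive integer $k$, the system*
$$\begin{aligned}\dot y&=u\\ \dot w&=y-w\\ \dot z&=zF\big(2,\ z^kw,\ z^{k-1}(y-w)\big)\end{aligned}\tag{12}$$
*has order $k$. More precisely, there is a $C>0$ such that all solutions with $u\in\mathcal C^{k-1}$ satisfy*
$$|(w(t),z(t))|\le C\Big(|(w(0),z(0))|\,(3/4)^t+\|\mathbf y^k\|_{[0,t]}\Big),\tag{13}$$
*whereas (2) fails for $N=k-1$ with every choice of $\beta$ and $\gamma$.*

PROOF. Fix $t$ and put $r:=\|\mathbf y^k\|_{[0,t]}$. We have $|w(\tau)|\le|w(0)|e^{-\tau}+r$ on $[0,t]$, and $w^{(i+1)}=y^{(i)}-w^{(i)}$. Hence on each $[j,j+1]\subset[0,t]$ the derivatives of $w$ up to order $k+1$ are bounded by
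$$R_j:=|w(0)|e^{-j}+(k+2)r.$$
By (5), $|z|$ grows by a factor of at most $e$ in one unit of time.

If $|z|\le|z(j)|/4$ somewhere in $[j,j+1]$, then $|z(j+1)|\le\frac34|z(j)|$. Otherwise $z(j)\ne0$ and $1/|z|\le\mu:=4/|z(j)|$ on this interval. By (5), we can then use Lemma 2 with $A=2$ and $K=k+1$. It gives the same contraction unless $|z(j)|<4^{k+1}LR_j$. In all cases
$$|z(j+1)|\le\tfrac34|z(j)|+4^{k+2}LR_j.$$
Since $e^{-1}<3/4$, iterating this inequality and using the growth bound on $[\lfloor t\rfloor,t]$ proves (13).

For the second statement, take $\psi$ as in (6) with $\alpha=2$ and $g=0$. For $Z\ge1$ let
$$w(t):=Z^{-k}\psi(Zt),\qquad y:=w+\dot w,\qquad u:=\dot y,\qquad z(0):=Z.$$
Then $|\mathbf y^{k-1}|$ is bounded by a constant $S$ independent of $Z$. The function $\rho:=\log(z/Z)$ satisfies
$$\dot\rho=F\big(2,\ e^{k\rho}\psi(Zt),\ e^{(k-1)\rho}\psi'(Zt)\big),\qquad\rho(0)=0.$$
At $\rho_*:=\Gamma(Zt)/Z$ the right-hand side equals $H(Zt)+O(1/Z)$, uniformly in $t$, while $\dot\rho_*=H(Zt)-\bar H$. Since $\bar H>0$ and $\rho_*(0)=0$, comparison gives $\rho\ge\rho_*$ for large $Z$. Thus $z(t)\ge Z/2$ for all $t\ge0$ when $Z$ is large. The estimate (2) with $N=k-1$ would imply $\limsup_{t\to\infty}z(t)\le\gamma(S)$, which is false for large $Z$. □

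Within the class (3), dimension three is the smallest in which a finite order greater than 1 can occur. Indeed, suppose that $\eta$ is scalar and that (2) holds for some $N$. If $|\eta_0|>\gamma(|y_0|)$ and $\eta_0q(\eta_0,y_0)\ge0$, then the solution from $(y_0,\eta_0)$ with $u\equiv0$ satisfies $|\eta(t)|\ge|\eta_0|$ throughout its interval of existence, contrary to (2). Hence $\eta q(\eta,y)<0$ whenever $|\eta|>\gamma(|y|)$. The standard Lyapunov criterion [11] then shows that the $\eta$-subsystem is ISS with respect to $y$, so the order is 1.

A system $\dot\eta=q(\eta,y)$ with input $y$ is $D^k$ISS in the sense of [3] if
$$|\eta(t)|\le\beta(|\eta(0)|,t)+\gamma(\|\mathbf y^k\|_\infty)$$
for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ and all $y\in W^{k,\infty}$. The case $k=0$ is ISS. The proofs of Lemmas 1 and 2 are unchanged if $w^{(K-1)}$ is only Lipschitz with constant $R$, so (13) holds for these inputs too. We conclude that *for every $k\ge1$, the last two equations of (12) form a planar polynomial system with a scalar input that is $D^k$ISS but not $D^{k-1}$ISS.*

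Our examples also limit the scope of the Lyapunov test in [6, Section 2]. For a system of the form (3), this test says that (2) holds if some continuously differentiable, positive definite, radially unbounded function $V(x)$ satisfies
$$\frac{\partial V}{\partial y}u_0+\frac{\partial V}{\partial\eta}q(\eta,y)\le-\chi_1(|x|)+\chi_2\big(|(y,u_0,\dots,u_{N-1})|\big)\qquad\forall\,x,u_0,\dots,u_{N-1},$$
with $\chi_1,\chi_2\in\mathcal K_\infty$. The left-hand side does not involve $u_1,\dots,u_{N-1}$. Setting these variables to zero gives the same inequality with $N=1$, so a system that passes the test has order 1. Thus *for $k\ge2$ the system (12) is output-input stable but admits no such function $V$, for any $N$.*

Finally, none of these phenomena is restricted to a single input. Appending independent channels $\dot y_i=u_i$ changes neither $k^*$ nor the order. Corollary 1 therefore holds for square systems with any fixed number of inputs and vector relative degree $(1,\dots,1)$, all of which satisfy the hypotheses of [6, Theorem 1].
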